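\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Real}{\mathbb R}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bD}{\mathbf D}
\newcommand{\bG}{\mathbf G}
\newcommand{\bzero}{\mathbf 0}
\newcommand{\balpha}{\boldsymbol\alpha}
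\newcommand{\blam}{\boldsymbol\lambda}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bleta}{\boldsymbol\eta}
\newcommand{\bom}{\boldsymbol\omega}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\bell}{\boldsymbol\ell}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bGamma}{\boldsymbol\Gamma}
\newcommand{\J}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}
\newcommand{\Jada}{\J^{\mathrm{ada}}}
\newcommand{\Jaff}{\J^{\mathrm{aff}}}
\newcommand{\Jmem}{\J^{\mathrm{mem}}}
\newcommand{\Jhin}{\J^{\mathrm{hin}}}

\begin{document}

\title{Sharp Speed Thresholds for Partially Adaptive Affine Control\\ of Fluid Processing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
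This paper asks how much is lost when a fluid processing network with uncertain arrivals, observed at finitely many times, is run by an affine controller. We measure the loss by the server speed that an affine controller needs in order to compete with an arbitrary one.

We show that doubling the speed always suffices. For every network, every observation schedule, and every combination of uncertainty budgets over buffers and time intervals, some affine function of the latest observed state, run at speed two, has worst-case cost no larger than that of any controller run at speed one on the same observations. If the budgets couple only time, no extra speed is needed, and the robust problem reduces to one deterministic fluid problem.

For an integer budget $2\le\Gamma<m$ shared by $m$ arrival streams, we find two exact thresholds. Below speed $2m/(m+\Gamma)$, the worst cost ratio of affine to arbitrary controllers is infinite. At this speed it drops to exactly $2m/(m+\Gamma)$, and it first reaches one at speed two. The factor two cannot be lowered even if the arrival rates deviate arbitrarily little from their nominal values.
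\end{abstract}

\section{Introduction}

In a processing network, jobs wait in buffers until a server transforms them, forwards them, or removes them. Since servers are shared, the operator must keep deciding where their effort should go. The fluid approximation turns this decision into a Separated Continuous Linear Program (SCLP), for which simplex-type methods are available~\cite{Weiss2008}.

Robust versions of the fluid model protect against errors in the rates. Bertsimas et al.~\cite{BNP2015} and Ship et al.~\cite{Ship2022} use the budgeted uncertainty set of~\cite{BS2004}, with a control trajectory that is fixed in advance. Ben-Gigi, Shindin, and Shtern~\cite{BSS2026} allow the control to react to the buffer levels at prescribed observation times. They require the reaction to be affine, call the result a \emph{partially adaptive affine} (PAdA) controller, and derive its robust counterpart for budgets over buffers, over time intervals, and over both. In their one-buffer example, the best affine controller ties with the best unrestricted one. We ask when this tie extends to networks, and how much extra capacity restores it when it does not.

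Affine rules are known to be optimal in several other settings. Bertsimas et al.~\cite{BIP2010} prove this for scalar systems, using rules that depend on all past disturbances, and Iancu et al.~\cite{ISS2013} give conditions based on supermodularity. Murthy and Padmanabhan~\cite{MP2026} treat distributionally robust control with decomposable action and ambiguity sets. Lecl\`ere~\cite{Leclere2026} shows that, in two-stage problems, exactness for all right-hand sides requires a simplex uncertainty set or a simplicial dual cone. None of these results covers a network whose buffers share capacitated servers.

Approximation guarantees mostly concern covering problems, in which solutions can be scaled up and demand may be over-served. Bertsimas and Goyal~\cite{BG2010} obtain a factor two for symmetric uncertainty sets by doubling the solution of a central scenario. Multistage bounds based on scaling and domination appear in~\cite{BGS2011,TWS2022}. For budgeted sets, El Housni and Goyal~\cite{EHG2021} prove a nearly logarithmic bound for two-stage problems with nonnegative recourse, and show that the gap can be unbounded for network recourse. Scaling meets two obstacles in a fluid network. A scaled control processes fluid that may not be there, and scaling multiplies the cost along with the capacity.

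To separate cost from capacity, we borrow \emph{speed augmentation} from online scheduling~\cite{KP2000}. We compare an affine controller whose servers are $\sigma$ times faster with an unrestricted controller on the original network.

{\bf Our Contribution.} We prove that speed two removes the entire cost of the affine restriction, for all three uncertainty families of~\cite{BSS2026} (Theorem~\ref{thm:U3}). Thus the factor two of the scaling argument is paid in capacity only. The controller is \emph{memoryless}: it uses only the latest observation. It rescales the flows of a reference trajectory, which we select by Ky Fan's inequality so that no scenario costs more than the unrestricted optimum. For budgets over time intervals, the construction works at speed one (Theorem~\ref{thm:U2}), which extends the tie in~\cite{BSS2026} to every network. For a budget $\Gamma\ge2$ over buffers, we determine exactly the speed at which the worst cost ratio becomes finite, its value there, and the speed at which it reaches one (Theorem~\ref{thm:main}). The lower bounds allow affine dependence on all past observations, so memory does not move either threshold.

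{\bf Paper structure.} Section~\ref{sec:model} states the model. Section~\ref{sec:controller} constructs the controller and proves a general performance bound, which Section~\ref{sec:upper} applies to each uncertainty family. Section~\ref{sec:lower} gives the matching lower bounds.

{\bf Notation.} Vectors and matrices are set in bold, $\be_k$ is a unit vector, and $\be$ is the all-ones vector. Inequalities, absolute values, maxima, and the product $\circ$ act entrywise. We write $[n]=\{1,\dots,n\}$, $[n]_0=[n]\cup\{0\}$, and $a^+=\max\{a,0\}$. We set $a^\dagger=1/a$ for $a>0$ and $0^\dagger=0$. Pointwise constraints on measurable functions hold almost everywhere.

\section{Fluid networks with uncertain arrivals}\label{sec:model}

We use the server-effort model of~\cite{BSS2026}, with nonnegative costs and an added speed parameter.

\subsection{Network Data and Uncertainty Sets}

There are $K$ buffers, $J$ flows, and $I$ servers. Flow $j$ belongs to server $\tilde s(j)$ and drains buffer $\tilde k(j)$ at rate $\mu_j$ per unit of effort. A fraction $p_{j,k}$ of its output joins buffer $k\ne\tilde k(j)$, and the rest leaves the network. Let $G_{\tilde k(j),j}=\mu_j$ and $G_{k,j}=-\mu_jp_{j,k}$ for $k\neq\tilde k(j)$. An effort function $\bleta$ and a scenario $\beps$ give the arrival rates $\blam(t)=\hat{\blam}+\tilde{\blam}\circ\beps(t)$, the buffer levels
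\[
\bx(t)=\balpha+\int_0^t\bigl(\blam(s)-\bG\bleta(s)\bigr)\,ds,
\]
and the cost
\[
\J(\bleta,\beps)=\int_0^T\bigl[\bc^\top\bx(t)+\bd^\top(\bmu\circ\bleta(t))\bigr]\,dt.
\]
The vectors $\balpha,\bc,\bd,\hat{\blam},\tilde{\blam}$ are nonnegative. We number the buffers so that $\tilde\lambda_k>0$ exactly for $k\in[m]$. The other components of $\beps$ have no effect, so we set them to zero and regard $\beps(t)$ as a vector in $\Real^m$.

The observation times $0=T_0<\dots<T_p=T$ define the periods $\cT_i=(T_{i-1},T_i]$, of lengths $\Delta_i$. Let $\Delta=\max_i\Delta_i$. Given a piecewise constant function $\Gamma(\cdot)\ge0$ and vectors $\tilde{\bGamma}_i\ge\bzero$, the uncertainty sets are the following sets of measurable functions:
\begin{align*}
\cU_1&=\bigl\{\beps:\ |\beps(t)|\le\be,\ \|\beps(t)\|_1\le\Gamma(t)\bigr\},\\
\cU_2&=\Bigl\{\beps:\ |\beps(t)|\le\be,\ \textstyle\int_{\cT_i}|\beps(s)|\,ds\le\tilde{\bGamma}_i\ \ \forall i\in[p]\Bigr\},
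\qquad \cU_3=\cU_1\cap\cU_2.
\end{align*}
The first two are special cases of the third. We denote the set in use by $\cU$, and assume as in~\cite{BSS2026} that $\blam\ge\bzero$ for all $\beps\in\cU$.

\subsection{Controllers and Server Speed}

A \emph{partially adaptive controller} chooses the effort function on $\cT_i$ as an arbitrary function of $\bx(T_0),\dots,\bx(T_{i-1})$. It is \emph{feasible at speed} $\sigma\ge1$ if, in every scenario $\beps\in\cU$,
\begin{equation}\label{eq:feas}
\bx(t)\ge\bzero,\qquad \bleta(t)\ge\bzero,\qquad \sum_{j:\tilde s(j)=q}\eta_j(t)\le\sigma\quad\forall q\in[I].
\end{equation}
Raising the effort bound to $\sigma$ is equivalent to multiplying $\bmu$ by $\sigma$. The cost per unit of processed fluid does not change.

A PAdA controller has the form
\[
\bleta(t)=\hat{\bleta}(t)+\sum_{n=1}^{i-1}\bPhi^n(t)\bx(T_n),\qquad t\in\cT_i,
\]
with measurable coefficients. We call it \emph{memoryless} if $\bPhi^n=\bzero$ on $\cT_i$ for all $n<i-1$. By induction over the periods, the efforts and states of a feasible PAdA controller are affine functions of $\beps\in\cU$.

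Let $\Jada$ be the infimum of the worst-case cost over all partially adaptive controllers that are feasible at speed one. Let $\Jaff_\sigma$ and $\Jmem_\sigma$ be the corresponding infima over PAdA controllers and memoryless PAdA controllers at speed $\sigma$. Up to an additive constant, $\Jaff_1$ is the value of the robust counterpart in~\cite{BSS2026}. Finally, the \emph{hindsight value} is $\Jhin=\sup_{\beps\in\cU}\inf_{\bleta}\J(\bleta,\beps)$, where $\bleta$ must satisfy~\eqref{eq:feas} at speed one in the scenario $\beps$ only. Clearly,
\[
\Jhin\le\Jada\le\Jaff_1,\qquad \Jaff_\sigma\le\Jmem_\sigma .
\]

\section{Memoryless Affine Controller}\label{sec:controller}

We begin with an example in which affine controllers cannot do without extra speed, however often they observe the network.

\begin{example}[Motivating Example: A Shared Backup Server]\label{ex:backup}
Let $\kappa\in(0,1]$. Each of $m$ initially empty buffers receives fluid at rate $1+\kappa\epsilon_k(t)$, where $\beps\in\cU_1$ with $\Gamma\equiv1$. Each buffer has its own server of rate $1$, and one backup server of rate $\kappa$ can drain any buffer. Processed fluid leaves the network. Take $\bc=\be$, $\bd=\bzero$, $T=1$, and $T_i=i/p$.

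In hindsight, the dedicated servers work at rates $\min\{1,\lambda_k(t)\}$ and the backup server gives effort $\epsilon_k(t)^+$ to buffer $k$. Hence $\Jhin=0$. A partially adaptive controller can idle in the first period and then apply the same rule to the average rates of the preceding period. No buffer ever holds more than $2/p$, so $\Jada\le2m/p$.

Now take a PAdA controller that is feasible at speed $\sigma$. Let $B_k(t;\bzeta)$ be the amount that the backup server removes from buffer $k$ by time $t$ in the constant scenario $\bzeta$. This amount is affine in $\bzeta$ and nonnegative at $-\be_k$, so $B_k(t;\be_k)\le2B_k(t;\bzero)$. Since $\sum_kB_k(t;\bzero)\le\sigma\kappa t$,
\[
\frac1m\sum_{k=1}^m x_k(t;\be_k)\ge\Bigl(1+\kappa-\sigma-\frac{2\sigma\kappa}m\Bigr)t .
\]
Integrating over $t$ gives
\begin{equation}\label{eq:backup}
\Jaff_\sigma\ge\frac12\Bigl(1+\kappa-\sigma-\frac{2\sigma\kappa}m\Bigr)\qquad\text{for every }p.
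\end{equation}
For $m=3$ and $\sigma=1$, the affine value stays at least $\kappa/6$, while $\Jada\to0$ as $p\to\infty$.
\end{example}

The rest of this section constructs affine controllers that make good use of extra speed. We first introduce a deterministic benchmark, then turn one of its trajectories into a controller, and finally choose the trajectory.

\subsection{Confirmed Fluid}

A bounded measurable function $\bell:[0,T]\to\Real^K_+$ is a \emph{baseline} if
\[
\bz(t;\beps):=\int_{T_{i-1}}^t\bigl(\blam(s)-\bell(s)\bigr)\,ds\ge\bzero,\qquad t\in\cT_i,\ i\in[p],\ \beps\in\cU.
\]
Thus $\bz$ is the fluid that has arrived in excess of the baseline since the last observation. The remainder is the \emph{confirmed} fluid,
\begin{equation}\label{eq:y}
\by(t):=\bx(t)-\bz(t;\beps)=\bx(T_{i-1})+\int_{T_{i-1}}^t\bigl(\bell(s)-\bG\bleta(s)\bigr)\,ds,\qquad t\in\cT_i.
\end{equation}
A \emph{plan} for $\beps$ is an effort function that satisfies~\eqref{eq:feas} at speed one and keeps $\by\ge\bzero$ in the scenario $\beps$. The plans for $\beps$ form a bounded closed convex subset of $L^2$ that contains $\bzero$. The cost is continuous and affine, so by weak compactness a cheapest plan exists. Let $V(\beps)$ be its cost, and let $V^*(\bell)=\sup_{\beps\in\cU}V(\beps)$.

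We use two baselines. For $\cU=\cU_3$ and $k\in[m]$, let $\omega_k(t)=\min\{1,\Gamma(t)\}$ on $\cT_i$ until $\int_{T_{i-1}}^t\omega_k$ reaches $[\tilde{\bGamma}_i]_k$, and let $\omega_k(t)=0$ for the rest of the period. Put $\omega_k=0$ for $k>m$. Then $-\omega_k\be_k\in\cU$, and
\begin{equation}\label{eq:omega}
\int_{T_{i-1}}^t|\beps(s)|\,ds\le\int_{T_{i-1}}^t\bom(s)\,ds,\qquad t\in\cT_i,\ \beps\in\cU.
\end{equation}
Hence $\underline{\blam}(t)=\hat{\blam}-\tilde{\blam}\circ\bom(t)$ is a baseline, for which
\begin{equation}\label{eq:z}
\bz(t;\beps)=\tilde{\blam}\circ\int_{T_{i-1}}^t\bigl(\bom(s)+\beps(s)\bigr)\,ds .
\end{equation}
The second baseline is $\bzero$. The next lemma relates both to the values of Section~\ref{sec:model}.

\begin{lemma}\label{lem:bench}
Let $\cU=\cU_3$.
\begin{enumerate}[(i)]
\item For the baseline $\underline{\blam}$, a partially adaptive controller that is feasible at any speed keeps $\by\ge\bzero$ in every scenario. In particular, $V^*(\underline{\blam})\le\Jada$.
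\item $V^*(\bzero)\le\Jhin+\Delta\,\bc^\top\bigl(\balpha+T(\hat{\blam}+\tilde{\blam})\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix $\beps\in\cU$, $t\in\cT_i$, and $k\in[K]$. Replace $\beps$ on $\cT_i$ by $-\omega_k\be_k$. The new scenario lies in $\cU$ and leads to the same efforts up to time $T_i$. By~\eqref{eq:y}, its level $x_k(t)$ equals the original $y_k(t)$, which is therefore nonnegative. So a controller that is feasible at speed one produces a plan in every scenario.

(ii) Let $\bleta^*$ satisfy~\eqref{eq:feas} at speed one in the scenario $\beps$, with state $\bx^*$. Set $\bleta(t)=\bzero$ for $t\le\Delta$ and $\bleta(t)=\bleta^*(t-\Delta)$ afterwards. Writing $t'=(t-\Delta)^+$, the new state is $\bx(t)=\bx^*(t')+\int_{t'}^t\blam$. For $t\in\cT_i$ we have $t'\le T_{i-1}$, so $\bx(t)\ge\bz(t;\beps)$ and $\bleta$ is a plan. Its processing cost is at most that of $\bleta^*$. Its holding cost exceeds that of $\bleta^*$ by at most $\Delta\bc^\top\balpha+T\Delta\bc^\top(\hat{\blam}+\tilde{\blam})$.
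\end{proof}

\subsection{From a Plan to a Controller}

Fix a baseline $\bell$. Within each period, we give label $k$ to the fluid that started the period in buffer $k$, and label $0$ to the baseline arrivals.

\begin{definition}
A \emph{labeled plan} is a tuple $P=(\beps^P,\bleta^0,\dots,\bleta^K)$ with the following properties. The scenario $\beps^P$ lies in $\cU$, each $\bleta^k$ is nonnegative, and $\sum_k\bleta^k$ is a plan for $\beps^P$. Moreover, if $\ba^i$ denotes the state of this plan at time $T_i$, then for all $i\in[p]$ and $t\in\cT_i$,
\begin{equation}\label{eq:labels}
\by^0(t):=\int_{T_{i-1}}^t(\bell-\bG\bleta^0)\,ds\ge\bzero,\qquad
\by^k(t):=a^{i-1}_k\be_k-\int_{T_{i-1}}^t\bG\bleta^k\,ds\ge\bzero\quad\forall k\in[K].
\end{equation}
We write $\J(P)$ for the cost of the underlying plan.
\end{definition}

Labels always exist, even when routes contain cycles and fluid passes through empty buffers.

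\begin{lemma}\label{lem:split}
For every plan $\bleta$ for $\beps$, there is a labeled plan with $\beps^P=\beps$ and $\sum_k\bleta^k=\bleta$.
\end{lemma}

\begin{proof}
Fix a period $\cT_i$ and $\delta>0$. Define the bounded nonnegative $J\times K$ matrix function $\bD$ by
\[
(\bD(t)\bv)_j=\frac{\eta_j(t)}{y_{\tilde k(j)}(t)+\delta}\,v_{\tilde k(j)} .
\]
Consider the linear initial value problems
\[
\dot{\bv}^0=\bell-\bG\bD\bv^0,\quad \bv^0(T_{i-1})=\delta\be,\qquad\quad
\dot{\bv}^k=-\bG\bD\bv^k,\quad \bv^k(T_{i-1})=a^{i-1}_k\be_k .
\]
The off-diagonal entries of $-\bG\bD$ are nonnegative, so all solutions are nonnegative. Their sum solves $\dot{\bv}=\bell-\bG\bD\bv$ with initial value $\ba^{i-1}+\delta\be$. So does $\by+\delta\be$, because $\bD(\by+\delta\be)=\bleta$. By uniqueness, $\sum_k\bv^k=\by+\delta\be$.

Hence the nonnegative functions $\bD\bv^k$ sum to $\bleta$. They satisfy~\eqref{eq:labels}, except that the first inequality is relaxed to $\by^0\ge-\delta\be$. They are uniformly bounded, so they converge weakly in $L^2$ along some sequence $\delta\to0$. Nonnegativity, the sum, and the integral inequalities pass to the limit, which gives the labels on $\cT_i$.
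\end{proof}

The \emph{proportional controller} of $P$ scales the effort of each label by the ratio of the observed level to the planned level:
\begin{equation}\label{eq:controller}
\bleta(t)=\bleta^0(t)+\sum_{k=1}^K(a^{i-1}_k)^\dagger\,x_k(T_{i-1})\,\bleta^k(t),\qquad t\in\cT_i.
\end{equation}
This is a memoryless PAdA controller. It is a state-feedback analogue of static routing in network design (see~\cite{PR2013}), where each demand is split in fixed proportions.

To analyze it, we define for every $\beps\in\cU$ the recursion $\bxi^0=\balpha$ and
\begin{equation}\label{eq:rec}
\rho^i_0=1,\qquad \rho^i_k=(a^{i-1}_k)^\dagger\xi^{i-1}_k\quad(k\in[K]),\qquad
\bxi^i=\sum_{k=0}^K\rho^i_k\,\by^k(T_i)+\bz(T_i;\beps),
\end{equation}
together with
\begin{equation}\label{eq:L}
L(P,\beps)=\int_0^T\bc^\top\bz(t;\beps)\,dt+\sum_{i=1}^p\sum_{k=0}^K\rho^i_kC^i_k,
\qquad C^i_k=\int_{\cT_i}\bigl[\bc^\top\by^k+\bd^\top(\bmu\circ\bleta^k)\bigr]dt .
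\end{equation}

\begin{lemma}\label{lem:prop}
Let $P$ be a labeled plan, let $\beps,\beps'\in\cU$, and let $\sigma,r\ge1$.
\begin{enumerate}[(i)]
\item $L(P,\cdot)$ is affine. If $\bz(\cdot;\beps)\le r\,\bz(\cdot;\beps')$, then $L(P,\beps)\le rL(P,\beps')$.
\item If $\bz(T_i;\beps)\le\sigma\bz(T_i;\beps^P)$ for all $i\in[p-1]$, then in the scenario $\beps$ the controller~\eqref{eq:controller} satisfies~\eqref{eq:feas} at speed $\sigma$ and has cost $L(P,\beps)$.
\item $L(P,\beps^P)\le\J(P)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Unrolling~\eqref{eq:rec} writes $L(P,\beps)$ as a nonnegative constant plus a nonnegative linear combination of the entries of $\int_0^T\bz(t;\beps)\,dt$ and of the vectors $\bz(T_i;\beps)$. Both claims follow.

(ii) We show by induction that $\bx(T_{i-1})=\bxi^{i-1}$ and $\bzero\le\bxi^{i-1}\le\sigma\ba^{i-1}$ for all $i\in[p]$. This holds for $i=1$, since $\ba^0=\balpha$. Suppose it holds for $i$. Then $0\le\rho^i_k\le\sigma$, and $x_k(T_{i-1})=\rho^i_ka^{i-1}_k$ even if $a^{i-1}_k=0$. By~\eqref{eq:y} and~\eqref{eq:labels}, on $\cT_i$ we have
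\begin{equation}\label{eq:closed}
\bzero\le\bleta=\sum_{k=0}^K\rho^i_k\bleta^k\le\sigma\sum_{k=0}^K\bleta^k,
\qquad
\bx=\sum_{k=0}^K\rho^i_k\by^k+\bz(\cdot;\beps)\ge\bzero .
\end{equation}
Thus~\eqref{eq:feas} holds on $\cT_i$, and $\bx(T_i)=\bxi^i$. If $i<p$, then
\[
\bxi^i\le\sigma\Bigl(\sum_{k=0}^K\by^k(T_i)+\bz(T_i;\beps^P)\Bigr)=\sigma\ba^i,
\]
which completes the induction. Substituting~\eqref{eq:closed} into the cost gives~\eqref{eq:L}.

(iii) For $\beps=\beps^P$, the same induction with $\sigma=1$ gives $\rho^i_k\le1$. Replacing every $\rho^i_k$ in~\eqref{eq:L} by $1$ yields $\J(P)$.
\end{proof}

\subsection{Choice of the Reference Plan}

The controller of $P$ is cheap in the scenario $\beps^P$, but it may be expensive in others. We need one plan whose controller is cheap in all of them. Since~\eqref{eq:rec} multiplies ratios from successive periods, we cannot rely on convexity of $L$ in $P$. The following classical inequality needs none.

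\begin{lemma}[Fan~\cite{Fan1972}]\label{lem:fan}
Let $\cX$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $f:\cX\times\cX\to\Real$ be lower semicontinuous in its first argument and quasiconcave in its second. Then some $P^*\in\cX$ satisfies $\sup_{Q\in\cX}f(P^*,Q)\le\sup_{P\in\cX}f(P,P)$.
\end{lemma}

We apply it to plans whose scenarios lie in a set $\cC$ of sufficiently heavy scenarios.

\begin{theorem}\label{thm:transfer}
Let $\bell$ be a baseline, let $\sigma,r\ge1$, and let $\cC\subseteq\cU$ be nonempty, convex, and closed in $L^2$. Suppose that
\begin{enumerate}[(a)]
\item $\bz(T_i;\beps)\le\sigma\bz(T_i;\beps')$ for all $\beps\in\cU$, $\beps'\in\cC$, and $i\in[p-1]$;
\item for every $\beps\in\cU$ there is $\beps'\in\cC$ with $\bz(\cdot;\beps)\le r\,\bz(\cdot;\beps')$.
\end{enumerate}
Then some controller of the form~\eqref{eq:controller} is feasible at speed $\sigma$ and has worst-case cost at most $rV^*(\bell)$.
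\end{theorem}

\begin{proof}
Let $\cX$ be the set of labeled plans $P$ with $\beps^P\in\cC$ and $\J(P)\le V^*(\bell)$. By Lemma~\ref{lem:split}, applied to a cheapest plan, every element of $\cC$ is the scenario of some $P\in\cX$.

The quantities $\ba^i$, $\by^k(t)$, $C^i_k$, and $\J(P)$ are continuous affine functions of $P\in L^2$. The remaining constraints on $P$ are $\beps^P\in\cC$, nonnegativity of the efforts, and the server capacities. Indeed, \eqref{eq:labels} already implies $\bx\ge\by=\sum_k\by^k\ge\bzero$. Hence $\cX$ is bounded, closed, and convex, and so it is compact in the weak topology.

Set $f(P,Q)=L(P,\beps^Q)$. By Lemma~\ref{lem:prop}(i), this is affine in $Q$. Now fix $Q$. The entries of $\ba^i$ and $\by^k(T_i)$ and the numbers $C^i_k$ are nonnegative and weakly continuous on $\cX$. The map $a\mapsto a^\dagger$ is lower semicontinuous on $[0,\infty)$. Sums and products of finite nonnegative lower semicontinuous functions are lower semicontinuous. By induction in~\eqref{eq:rec}, every $\rho^i_k$ and $\xi^i_k$ is weakly lower semicontinuous in $P$, and therefore so is $f(P,Q)$.

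Lemma~\ref{lem:prop}(iii) gives $f(P,P)\le V^*(\bell)$ on $\cX$. Lemma~\ref{lem:fan} therefore yields $P^*\in\cX$ with
\[
L(P^*,\beps')\le V^*(\bell)\qquad\forall\beps'\in\cC .
\]
By (a) and Lemma~\ref{lem:prop}(ii), the controller of $P^*$ is feasible at speed $\sigma$ and costs $L(P^*,\beps)$ in each scenario $\beps\in\cU$. By (b) and Lemma~\ref{lem:prop}(i), this cost is at most $rV^*(\bell)$.
\end{proof}

\section{Guarantees under Budgeted Uncertainty}\label{sec:upper}

We now treat the three uncertainty families in turn. All guarantees in this section hold for every network and every observation schedule.

\subsection{Budgets over Buffers}

For $\cU_1$ with a constant budget $\Gamma\in[1,m]$, define
\begin{equation}\label{eq:constants}
\sigma_0=\frac{2m}{m+\Gamma},\qquad
\sigma_1=\frac{2}{1+(\Gamma-m+1)^+},\qquad
r(\sigma)=\Bigl(1-\frac{(m-\Gamma)(2-\sigma)}{2\Gamma\sigma}\Bigr)^{-1}.
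\end{equation}
Note that $r(\sigma_0)=\sigma_0$ and $r(2)=1$, and that $\sigma_1=2$ whenever $\Gamma\le m-1$.

\begin{theorem}\label{thm:U1}
Let $\cU=\cU_1$ with a constant budget $\Gamma\in[1,m]$. Then $\Jmem_{\sigma_1}\le\Jada$, and $\Jmem_\sigma\le r(\sigma)\Jada$ for all $\sigma\in[\sigma_0,2]$.
\end{theorem}

\begin{proof}
We use the baseline $\underline{\blam}$, for which $\omega_k\equiv1$ for $k\in[m]$. For $\theta\in[0,\Gamma/m]$, let $\cC_\theta=\{\beps\in\cU_1:\beps\ge\theta\be\}$. By~\eqref{eq:z}, this set satisfies condition (a) of Theorem~\ref{thm:transfer} with $\sigma=2/(1+\theta)$. In view of Lemma~\ref{lem:bench}(i), it remains to check (b).

For the first claim, take $\theta=(\Gamma-m+1)^+$ and $\beps'=\max\{|\beps|,\theta\be\}$. If some entry is raised to $\theta$ at time $t$, then $\theta>0$ and $\|\beps'(t)\|_1\le\theta+m-1=\Gamma$. Otherwise $\beps'(t)=|\beps(t)|$. Thus $\beps'\in\cC_\theta$ and $\beps\le\beps'$, so (b) holds with $r=1$.

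For the second claim, take $\theta=2/\sigma-1$, $\beta=1-m\theta/\Gamma$, and $\beps'=\theta\be+\beta|\beps|$. Since $\beta\ge0$, $\theta+\beta\le1$, and $m\theta+\beta\Gamma=\Gamma$, we have $\beps'\in\cC_\theta$. Moreover, $r(\sigma)=2/(1+\theta+\beta)\ge1$. The inequality $1+s\le r(\sigma)(1+\theta+\beta s)$ holds at $s=0$ and at $s=1$, and hence on $[0,1]$. So $\be+\beps\le r(\sigma)(\be+\beps')$, which gives (b).
\end{proof}

\subsection{Budgets over Time Intervals}

Under $\cU_2$, all buffers can spend their budgets at the start of each period simultaneously. In other words, $\bom\in\cU_2$. This single scenario determines the whole problem.

\begin{theorem}\label{thm:U2}
Let $\cU=\cU_2$, or more generally let $\cU=\cU_3$ with $\bom\in\cU_3$. Then
\[
\Jmem_1=\Jaff_1=\Jada=V(\bom),
\]
where $V(\bom)$ is the optimal value of the deterministic fluid problem with arrival rates $\hat{\blam}+\tilde{\blam}\circ\bom$ and the safety-stock constraints
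\[
\bx(t)\ge2\tilde{\blam}\circ\int_{T_{i-1}}^t\bom(s)\,ds,\qquad t\in\cT_i,\ i\in[p].
\]
Any labeling of an optimal solution of this problem gives an optimal controller through~\eqref{eq:controller}.
\end{theorem}

\begin{proof}
For the baseline $\underline{\blam}$, the safety-stock constraints say that $\by\ge\bzero$ in the scenario $\bom$. Let $P$ be a labeled cheapest plan for $\bom$. By~\eqref{eq:omega} and~\eqref{eq:z}, $\bz(\cdot;\beps)\le\bz(\cdot;\bom)$ for all $\beps\in\cU$. By Lemma~\ref{lem:prop}, the controller of $P$ is feasible at speed one, and its cost is $L(P,\beps)\le L(P,\bom)\le V(\bom)$. Together with Lemma~\ref{lem:bench}(i), this gives $\Jmem_1\le V(\bom)\le\Jada\le\Jaff_1\le\Jmem_1$.
\end{proof}

Thus no saddle-point iteration is needed under $\cU_2$. In the one-buffer example of~\cite{BSS2026}, the optimal plan has $a^1=2$. Its labels in the second period are $\eta^0=2/5$ throughout and $\eta^1=3/5$ on $(1,5/3]$. Formula~\eqref{eq:controller} gives the effort $\frac25+\frac3{10}x(1)$ on that interval, which is the controller found there.

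\subsection{Combined Budgets}

For the general set, we take the nonnegative scenarios as references. The two baselines give two different guarantees.

\begin{theorem}\label{thm:U3}
Let $\cU=\cU_3$.
\begin{enumerate}[(i)]
\item $\Jmem_2\le\Jada$.
\item If $\tilde{\blam}\le\kappa\hat{\blam}$ for some $\kappa\in(0,1]$, then
\[
\Jmem_{1+\kappa}\le\Jhin+\Delta\,\bc^\top\bigl(\balpha+T(\hat{\blam}+\tilde{\blam})\bigr).
\]
For every $\sigma\in[1,1+\kappa)$, there is such a network on which $\Jaff_\sigma-\Jhin$ stays above a positive constant as $\Delta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cC=\{\beps\in\cU_3:\beps\ge\bzero\}$. For either baseline, condition (b) of Theorem~\ref{thm:transfer} holds with $r=1$ and $\beps'=|\beps|$. To check (a), let $\beps\in\cU_3$ and $\beps'\in\cC$. For the baseline $\underline{\blam}$, \eqref{eq:omega} and~\eqref{eq:z} give
\[
\bz(T_i;\beps)\le2\tilde{\blam}\circ\int_{\cT_i}\bom(s)\,ds\le2\,\bz(T_i;\beps').
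\]
For the baseline $\bzero$, we have $\bz(T_i;\beps)\le(1+\kappa)\Delta_i\hat{\blam}\le(1+\kappa)\bz(T_i;\beps')$. Theorem~\ref{thm:transfer} and Lemma~\ref{lem:bench} now give both bounds. The last claim follows from~\eqref{eq:backup} with $m$ large.
\end{proof}

\section{Establishing Sharpness of the Speed Thresholds}\label{sec:lower}

In this section, $\cU=\cU_1$ with a constant budget $\Gamma\in(1,m)$. Let
\[
E=\{\bzeta\in[-1,1]^m:\|\bzeta\|_1\le\Gamma\},
\]
and identify each $\bzeta\in E$ with the corresponding constant scenario. Some buffers in our constructions have no server. They could equally be given a private server with processing cost above $Tc_k$, which is never worth using.

\subsection{The Speed Needed to Match the Optimal Cost}

Theorem~\ref{thm:U3}(ii) might suggest that small deviations require little extra speed. This is false if the cost must be matched exactly.

\begin{proposition}\label{prop:match}
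Let $\Gamma\in(1,m)$ and $1\le\sigma<\sigma_1$. For every observation schedule with $p\ge2$, and all $\hat{\blam}\ge\tilde{\blam}>\bzero$ in $\Real^m$, there is a network with $m$ buffers and one server for which $\Jaff_\sigma>\Jada$.
\end{proposition}

\begin{proof}
Take $\balpha=\bzero$, $\bd=\bzero$, and $c_k=1/\tilde\lambda_k$. The only flow drains buffer $1$ out of the network, at a large maximal rate $\mu$ chosen below. We use the baseline $\underline{\blam}$ and write $\ell=\hat\lambda_1-\tilde\lambda_1$. Let
\[
\theta=(\Gamma-m+1)^+,\qquad \Gamma'=\Gamma-\theta=\min\{\Gamma,m-1\},\qquad
\bu=\frac{\be-\be_1}{m-1},\qquad \bzeta^\circ=\theta\be_1+\Gamma'\bu\in E.
\]
Set $b_i=z_1(T_i;\bzeta^\circ)=(1+\theta)\tilde\lambda_1\Delta_i$ and $S=\sum_{i=1}^{p-1}b_i^2>0$. In the scenario $\bzeta^\circ$, every controller has cost $\J_0+c_1\int_0^Ty_1\,dt$, where $\J_0$ depends neither on the controller nor on $\mu$.

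{\bf Unrestricted controller.} Process fluid at rate $\ell$ at all times. At each $T_i$ with $i\in[p-1]$, compute $z_1(T_i;\beps)$ from the observed states, and additionally process the amount $\min\{z_1(T_i;\beps),b_i\}$ at rate $\mu-\ell$. For large $\mu$, this finishes within $\cT_{i+1}$. Then $y_1=0$ on $\cT_1$, and for $t\in\cT_{i+1}$,
\[
y_1(t)=\sum_{n=1}^i\bigl(z_1(T_n;\beps)-b_n\bigr)^+
+\bigl(\min\{z_1(T_i;\beps),b_i\}-(\mu-\ell)(t-T_i)\bigr)^+ .
\]
So the controller is feasible, and by~\eqref{eq:z},
\[
x_1(t;\beps)\le x_1(t;\bzeta^\circ)+\tilde\lambda_1\int_0^t(\epsilon_1(s)-\theta)^+ds .
\]
Every $\bzeta\in E$ satisfies $(\zeta_1-\theta)^++\sum_{k\ge2}\zeta_k\le\Gamma'$. By the choice of $\bc$, it follows that $\bc^\top\bx(t;\beps)\le\bc^\top\bx(t;\bzeta^\circ)$. Thus $\bzeta^\circ$ is a worst scenario for this controller, and
\begin{equation}\label{eq:ada}
\Jada\le\J_0+\frac{c_1S}{2(\mu-\ell)} .
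\end{equation}

{\bf Affine controllers.} Take a PAdA controller that is feasible at speed $\sigma$. Let $y$ be its confirmed level in buffer $1$ under $\bzeta^\circ$, and let $g_i=y(T_i)$. By Lemma~\ref{lem:bench}(i), $y\ge0$.

Fix $i\in[p-1]$ and $\tau\in(0,\Delta_{i+1}]$. For $\bzeta\in E$, consider the scenario that equals $\bzeta$ on $\cT_i$ and $\bzeta^\circ$ elsewhere. Let $N(\bzeta)$ be the amount processed during $(T_i,T_i+\tau]$. The function $N$ is affine, and $0\le N\le\sigma\mu\tau$. By~\eqref{eq:y}, the confirmed level at $T_i$ equals $g_i$ for every $\bzeta$. Hence Lemma~\ref{lem:bench}(i) gives $N(\bzeta)\le g_i+\ell\tau$ whenever $\zeta_1=-1$.

Let $\bzeta'=-\be_1+(\Gamma-1)\bu\in E$ and $A=\Gamma'/(\Gamma-1)>1$. Then
\[
\bzeta^\circ=\frac{1+\theta}2\,\be_1+A\,\bzeta'+\Bigl(\frac{1-\theta}2-A\Bigr)(-\be_1).
\]
The three coefficients sum to one, and the last is negative. Since $(1+\theta)/2=1/\sigma_1$, we obtain $N(\bzeta^\circ)\le(\sigma/\sigma_1)\mu\tau+A(g_i+\ell\tau)$. Consequently,
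\begin{equation}\label{eq:slow}
y(T_i+\tau)=g_i+b_i+\ell\tau-N(\bzeta^\circ)\ge b_i-Ag_i-\nu\tau,
\qquad \nu:=\frac{\sigma}{\sigma_1}\mu+A\ell .
\end{equation}

Choose $\delta\in(0,1)$ with $(1-\delta)^2>\sigma/\sigma_1$. If $Ag_i\le\delta b_i$ for all $i\in[p-1]$, then for large $\mu$, \eqref{eq:slow} gives $\int_0^Ty\,dt\ge(1-\delta)^2S/(2\nu)$. Otherwise $g_i>\delta b_i/A$ for some $i$. Since $\dot y\le\ell$ on $\cT_i$, we then have
\[
\int_0^Ty\,dt\ge\min_{i\in[p-1]}\int_0^{\Delta_i}\bigl(\delta b_i/A-\ell\tau\bigr)^+d\tau,
\]
which is a positive constant independent of $\mu$. Neither bound depends on the controller, and both exceed $S/(2(\mu-\ell))$ for large $\mu$. Comparison with~\eqref{eq:ada} completes the proof.
\end{proof}

\subsection{The Speed Needed for a Bounded Ratio}

From now on, $\balpha=\bzero$, $T=1$, and $T_i=i/p$. The arrival rates are $\lambda_k=1+\epsilon_k$ for $k\in[m]$, and the other buffers have no exogenous arrivals. Since an arrival stream can vanish, an affine controller must treat it in fixed proportions. Poss and Raack~\cite{PR2013} observe a similar collapse of affine routing to static routing.

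\begin{lemma}\label{lem:rigid}
Let $F:E\to\Real$ be affine, and suppose that $F(\bzeta)=0$ whenever $\zeta_k=-1$. Then $F(\bzeta)=(1+\zeta_k)F(\bzero)$.
\end{lemma}

\begin{proof}
The points $-\be_k$ and $-\be_k+\min\{1,\Gamma-1\}\be_n$, $n\ne k$, lie in $E$ and affinely span the hyperplane $\zeta_k=-1$. So $F$ is a multiple of $1+\zeta_k$.
\end{proof}

We next build a network on which all choices of fixed proportions create the same average server load.

\begin{proposition}\label{prop:ratio}
Let $2\le\Gamma<m$. There is a network, independent of $p$, with the following properties.
\begin{enumerate}[(i)]
\item With $\bc=\be$ and $\bd=\bzero$, we have $\Jada\le2m/p$ and $\Jaff_\sigma\ge\frac m2(1-\sigma/\sigma_0)$ for all $p$ and $\sigma$.
\item For every $\delta\in(0,1)$, there are costs such that $\Jada\le1+\delta$ and $\Jaff_{\sigma_0}\ge(1-\delta)\sigma_0$ for all large $p$.
\end{enumerate}
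\end{proposition}

\begin{proof}
{\bf Construction.} Let $\cV$ be the vertex set of the polytope $\{\bv\in[1,2]^m:\be^\top\bv=m+\Gamma\}$, and let $\bar v=(m+\Gamma)/m=2/\sigma_0$. For $\bv\in\cV$ and $k,n\in[m]$, set
\[
w^{\bv}_{kn}=\frac{\bar v+v_k-v_n}{2\bar v}.
\]
These weights are positive because $\bar v>1$. They satisfy
\begin{equation}\label{eq:w}
w^{\bv}_{kn}+w^{\bv}_{nk}=1,\qquad \sum_{n=1}^m w^{\bv}_{kn}=\frac{mv_k}{2\bar v}.
\end{equation}

There is one server for each set $\{k,n\}\subseteq[m]$, including the singletons. For each $k\in[m]$ and $\bv\in\cV$ there is a route $(k,\bv)$. It starts at buffer $k$, visits the servers $\{k,1\},\dots,\{k,m\}$ in order through $m-1$ private buffers, and then leaves the network. One unit of fluid on this route needs effort $w^{\bv}_{kn}/v_k$ at server $\{k,n\}$ if $n\ne k$, and effort $1/v_k$ at server $\{k\}$. The rates $\mu_j$ are the reciprocals of these numbers.

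Sending the amounts $f=(f_{k,\bv})$ along the routes requires from server $\{k,n\}$ the effort
\[
\Lambda_{kn}(f)=\sum_{\bv\in\cV}\Bigl(w^{\bv}_{kn}\frac{f_{k,\bv}}{v_k}+w^{\bv}_{nk}\frac{f_{n,\bv}}{v_n}\Bigr).
\]
This formula also holds for $n=k$, since $w^{\bv}_{kk}=1/2$. Summing over ordered pairs and using~\eqref{eq:w},
\begin{equation}\label{eq:sum}
\sum_{k,n\in[m]}2\Lambda_{kn}(f)=m\sigma_0\sum_{k,\bv}f_{k,\bv}.
\end{equation}

{\bf Unrestricted controller.} The controller idles in the first period. In each later period, let $\bar{\blam}\in\be+E$ be the average arrival rates of the preceding one. Raising entries shows that $\bar{\blam}\le\sum_{\bv}\pi_{\bv}\bv$ for some probability vector $(\pi_{\bv})_{\bv\in\cV}$. Choose rates $0\le f_{k,\bv}\le\pi_{\bv}v_k$ with $\sum_{\bv}f_{k,\bv}=\bar\lambda_k$, and run every flow of route $(k,\bv)$ at rate $f_{k,\bv}$. By~\eqref{eq:w}, $\Lambda_{kn}(f)\le1$. The private buffers stay empty, and each period clears exactly the arrivals of the preceding one. So $\bar{\blam}$ can be read from the observed state, the controller is feasible at speed one, and the total content never exceeds $2m/p$.

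{\bf Affine controllers.} Take a PAdA controller that is feasible at speed $\sigma$. Let $F_{k,\bv}(t;\bzeta)\ge0$ be the amount that has left through route $(k,\bv)$ by time $t$ in the constant scenario $\bzeta$. The amount of stream $k$ still in the network is
\[
(1+\zeta_k)t-\sum_{\bv}F_{k,\bv}(t;\bzeta)\ge0 .
\]
Hence $F_{k,\bv}(t;\bzeta)=0$ when $\zeta_k=-1$. By Lemma~\ref{lem:rigid}, $F_{k,\bv}(t;\bzeta)=(1+\zeta_k)F_{k,\bv}(t)$, where $F(t):=F(t;\bzero)$.

Since $\Gamma\ge2$, the indicator vector of $\{k,n\}$ lies in $E$. In this scenario, server $\{k,n\}$ has spent effort at least $2\Lambda_{kn}(F(t))$ by time $t$, because all departed fluid has passed every stage of its route. Therefore
\begin{equation}\label{eq:load}
2\Lambda_{kn}(F(t))\le\sigma t\qquad\forall k,n\in[m].
\end{equation}
Let $X(t)=mt-\sum_{k,\bv}F_{k,\bv}(t)\ge0$ be the total content in the scenario $\bzero$.

(i) Summing~\eqref{eq:load} and using~\eqref{eq:sum} gives $m\sigma_0(mt-X(t))\le m^2\sigma t$. So $X(t)\ge m(1-\sigma/\sigma_0)t$, and integration gives the bound on $\Jaff_\sigma$. The unrestricted controller above gives the bound on $\Jada$.

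(ii) Let $\bc=M\be$ with $M=m\sigma_0/\delta$. Let $d_j=1/\mu_j$ for the flows of server $\{1\}$, and $d_j=0$ for all other flows. The processing cost is then the total effort of server $\{1\}$. Thus $\Jada\le1+2mM/p\le1+\delta$ for large $p$.

For $\sigma=\sigma_0$, apply~\eqref{eq:load} to all ordered pairs except $(1,1)$ and subtract from~\eqref{eq:sum}. Since $F$ is nondecreasing in time,
\[
2\Lambda_{11}(F(1))\ge2\Lambda_{11}(F(t))\ge\sigma_0t-m\sigma_0X(t).
\]
Averaging over $t\in[1-\delta,1]$ gives $2\Lambda_{11}(F(1))\ge(1-\delta)\sigma_0-M\int_0^1X\,dt$. In the scenario $\be_1$, the processing cost is at least $2\Lambda_{11}(F(1))$. The total content is at least $X(t)$, because the content of stream $1$ is doubled and that of the other streams is unchanged. So the cost in this scenario is at least $(1-\delta)\sigma_0$.
\end{proof}

\subsection{The Worst-Case Cost Ratio}

For fixed $m$ and $\Gamma$, let $R(\sigma)$ be the least constant such that $\Jaff_\sigma\le R(\sigma)\Jada$ for all networks with $m$ uncertain buffers and all observation schedules. If there is no such constant, let $R(\sigma)=\infty$. The final theorem combines the upper and lower bounds.

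\begin{theorem}\label{thm:main}
Let $2\le\Gamma<m$, and let $\sigma_0<\sigma_1$ and $r(\sigma)$ be as in~\eqref{eq:constants}. Then
\begin{enumerate}[(i)]
\item $R(\sigma)=\infty$ for $1\le\sigma<\sigma_0$;
\item $R(\sigma_0)=\sigma_0$;
\item $1<R(\sigma)\le r(\sigma)$ for $\sigma_0\le\sigma<\sigma_1$;
\item $R(\sigma)=1$ for $\sigma\ge\sigma_1$.
\end{enumerate}
If $\Gamma$ is an integer, then $\sigma_1=2$ and
\[
R(\sigma)=1+\frac{m-\Gamma}{4\Gamma}(2-\sigma)+O\bigl((2-\sigma)^2\bigr)\qquad\text{as }\sigma\uparrow2 .
\]
All statements remain true if $R$ is defined with $\Jmem_\sigma$ in place of $\Jaff_\sigma$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:U1} gives the upper bounds, and it does so for memoryless controllers. Proposition~\ref{prop:ratio} gives the lower bounds in (i) and (ii), and Proposition~\ref{prop:match} gives the one in (iii). These hold for all PAdA controllers. Also $R(\sigma)\ge1$ at every speed, as is seen on a network with positive holding costs where processing is never worthwhile.

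Now let $\Gamma$ be an integer. The function $r(\sigma)$ has the stated expansion, so only a lower bound is needed. Take $m$ buffers with $\bc=\be$ and $\bd=\bzero$, and with the arrivals and schedule of the previous subsection. The first $\Gamma$ buffers have no server. Each of the others has its own server of rate one, whose output leaves the network.

An unrestricted controller can idle in the first period and then serve buffer $k>\Gamma$ at rate $\min\{1,\bar\lambda_k\}$, where $\bar\lambda_k$ is the average arrival rate of the preceding period. This buffer then holds at most $4/p+\int_0^t\epsilon_k(s)^+ds$. The total content is at most $2\Gamma t+4m/p$, so $\Jada\le\Gamma+4m/p$.

For a PAdA controller, Lemma~\ref{lem:rigid} shows that the output of buffer $k>\Gamma$ by time $t$ in the constant scenario $\bzeta$ has the form $(1+\zeta_k)F_k(t)$. The scenario $\be_k$ forces $F_k(t)\le\sigma t/2$. In the scenario $\be_1+\dots+\be_\Gamma$, the total content is therefore at least $2\Gamma t+(m-\Gamma)(1-\sigma/2)t$. So $\Jaff_\sigma\ge\Gamma+(m-\Gamma)(2-\sigma)/4$, and letting $p\to\infty$ gives the required bound.
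\end{proof}

\section{Conclusion}

We measured the price of partially adaptive affine control in units of server speed. The price is zero under budgets over time intervals, and it never exceeds a doubling of speed under combined budgets. For a budget $\Gamma\ge2$ over buffers, the speeds needed for a bounded cost ratio and for no loss are exactly $\sigma_0$ and $\sigma_1$. Since memoryless controllers are PAdA controllers, all our guarantees apply to the optimal value of the robust counterpart in~\cite{BSS2026} on the faster network.

Several questions remain. Strictly between the two thresholds, we only bound $R(\sigma)$. We have not determined the first threshold for $\Gamma<2$, or the second for $\Gamma\le1$. Finally, Theorem~\ref{thm:transfer} is an existence result, and it would be useful to compute its memoryless controller efficiently when the budget couples different buffers.

\end{document}
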